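\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\zin}{z^{\mathrm{in}}}
\newcommand{\zout}{z^{\mathrm{out}}}
\newcommand{\fin}{\varphi^{\mathrm{in}}}
\newcommand{\fout}{\varphi^{\mathrm{out}}}
\title{A sharp threshold for the range of strict Lyapunov functions of the one-dimensional wave equation with a narrow damper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distance at which a strict Lyapunov function for the damped wave equation on $(0,1)$, with Dirichlet boundary conditions, has to couple the values of the state. This range can be made arbitrarily short for every bounded nonnegative damping with a positive lower bound on an interval. For a constant damper of mass $m\le 1/2$ on a short interval $(\xi-\ell,\xi+\ell)$, where $\xi\le1/2$ is not a Liouville number, we determine the best decay rate certified with range $\delta$ and condition number $\kappa\ge2$. Up to constants depending on $\xi$ and $\delta$, it is the true rate $\gamma_*$ if $\delta\ge2\xi$, and it is $\min\{\gamma_*,m\ell^2\log^2\kappa\}$ if $\delta<2\xi$.
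\end{abstract}

\noindent\textbf{Keywords:} Damped wave equation; strict Lyapunov function; nonlocal functional; optimal decay rate.

\noindent\textbf{2020 Mathematics Subject Classification:} 93D30; 35L05; 93C20.

\section{Introduction and assumptions}
Let $a\in L^\infty(0,1)$ be nonnegative, with mass $m:=\int_0^1a\,dx$. The equation studied here is
\begin{equation}\label{wave}
\left\{\begin{array}{l}
y_{tt}-y_{xx}+a(x)y_t=0,\quad x\in(0,1),\\
y(t,0)=y(t,1)=0.
\end{array}\right.
\end{equation}
For a state $z=(f,g)\in H:=H^1_0(0,1)\times L^2(0,1)$ we write
\[
E(z)=\|z\|^2:=\frac12\int_0^1(f_x^2+g^2)\,dx,\qquad D(z):=\int_0^1ag^2\,dx,
\]
so that $\dot E=-D$ along solutions. Let $S(t)$ be the flow of \eqref{wave}. The true decay rate $\gamma_*$ is the supremum of the $\gamma$ such that $E(S(t)z)=O(e^{-\gamma t})$ as $t\to+\infty$ for every $z\in H$.

Coron \cite{Coron} recently turned $E$ into an explicit strict Lyapunov function under the assumption
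\begin{equation}\label{amin}
a\ge a_{\min}>0\quad\text{almost everywhere on some interval }(\xi-\ell,\xi+\ell)\subset(0,1).
\end{equation}
One of his terms is obtained by solving an elliptic problem, and it couples all the points of the string. We ask how much of this nonlocality can be removed, and what is lost by removing it.

\begin{definition}\label{def}
A map $V:H\to\R$ has range $\delta>0$ if $V(z+z')=V(z)+V(z')$ whenever the supports of $z$ and $z'$ are at distance greater than $\delta$. It is a strict Lyapunov function with rate $\gamma>0$ and condition number $\kappa$ if $V(0)=0$ and, for all $z,z'\in H$ and $t\ge0$,
\begin{gather}
V(z)\ge E(z),\qquad |V(z)-V(z')|\le\kappa(\|z\|+\|z'\|)\|z-z'\|,\label{cond}\\
V(S(t)z)\le e^{-\gamma t}V(z).\label{decay}
\end{gather}
We denote by $\Gamma(\delta,\kappa)$ the supremum of the rates of the strict Lyapunov functions with range $\delta$ and condition number $\kappa$.
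\end{definition}

The map $V$ need not be quadratic. When it is, \eqref{cond} just says that $E\le V\le\kappa E$. Range $1$ is no restriction, and $\Gamma(\delta,\kappa)\le\gamma_*$. Our first result consists of two constructions.

\begin{theorem}\label{th:general}
Let $\delta\in(0,1]$ and $\Omega_\delta:=\{x\in(0,1):\min\{x,1-x\}\le\delta/2\}$.
\begin{enumerate}
\item[(i)] If $\int_{\Omega_\delta}a\,dx>0$, the quadratic form \eqref{Vlong} is a strict Lyapunov function with range $\delta$, condition number $2$, and rate
\[
\frac{\alpha_\delta}{3(1+m^2)},\qquad\text{where }\alpha_\delta:=\inf_{n\ge1}\int_{\Omega_\delta}a(x)\sin^2(n\pi x)\,dx>0.
\]
\item[(ii)] If \eqref{amin} holds, the quadratic form \eqref{Vbar} with $h=\delta/2$ is a strict Lyapunov function with range $\delta$ and condition number $2$.
\end{enumerate}
\end{theorem}

Thus any positive range suffices to prove exponential stability. The situation changes if one wants the right decay rate. Consider the narrow damper
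\begin{equation}\label{narrow}
a=\frac{m}{2\ell}\mathbf 1_{(\xi-\ell,\xi+\ell)},\qquad 0<\ell<\xi\le\frac12,\qquad 0<m\le\frac12,
\end{equation}
and set
\[
\rho:=\min_{n\ge1}\left(\dist(n\xi,\Z)^2+n^2\ell^2\right).
\]
Saying that $\xi$ is not a Liouville number means that $\xi$ is rational or that $\dist(n\xi,\Z)\ge cn^{-\nu}$ for some $c,\nu>0$ and all $n\ge1$. This holds for almost every $\xi$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1]$, and assume that $\xi\in(0,1/2]$ is not a Liouville number. There is $\ell_0>0$ such that, for the damping \eqref{narrow} with $\ell\le\ell_0$ and for every $\kappa\ge2$, one has $\gamma_*\asymp m\rho$ and
\begin{equation}\label{main}
\Gamma(\delta,\kappa)\asymp
\begin{cases}
m\rho&\text{if }\delta\ge2\xi,\\
m\min\{\rho,\ \ell^2\log^2\kappa\}&\text{if }\delta<2\xi.
\end{cases}
\end{equation}
Here $\asymp$ denotes inequalities in both directions whose constants, like $\ell_0$, depend only on $\xi$ and $\delta$. Rates of these orders are reached by quadratic functions.
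\end{theorem}

Suppose for instance that $\xi$ is badly approximable ($\nu=1$), so that $\gamma_*\asymp m\ell$. With range $2\xi$, a rate of this order is certified with $\kappa=2$. With any fixed shorter range, a bounded $\kappa$ only gives $m\ell^2$, and a fixed fraction of $\gamma_*$ requires
\[
\kappa\ge\exp\left(c/\sqrt\ell\right)\quad\text{as }\ell\to0.
\]
The exponent is sharp up to the value of $c$. Since such $\xi$ can be taken arbitrarily close to $1/2$, every range shorter than the string is subject to this loss. The lower bound on $\kappa$ also holds when nonlocal terms of Coron's type are allowed (Theorem~\ref{th:obstruction} and Remark~\ref{rem:Coron}).

Here is the plan of the article.
\begin{enumerate}
\item Section~\ref{sec:prelim} collects estimates on the flow and on $\gamma_*$.
\item Section~\ref{sec:long} proves Theorem~\ref{th:general}(i) and treats the case $\delta\ge2\xi$.
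\item Section~\ref{sec:short} proves Theorem~\ref{th:general}(ii), and then shows how a larger condition number buys a larger rate.
\item Section~\ref{sec:lower} shows that this exchange cannot be improved when $\delta<2\xi$.
\item Section~\ref{sec:conclusion} lists some questions left open.
\end{enumerate}

Apart from \cite{Coron}, the closest earlier works that we know are the following.
\begin{enumerate}
\item Limitations of weighted norms as Lyapunov functions for hyperbolic systems are established in \cite{BC11,Hayat}, and limitations of the multiplier method in \cite{Miller}. These results concern functionals of a prescribed local form. Without any constraint on the range, the classical converse construction \cite{Datko}, in the form $\int_0^\infty e^{\gamma t}E(S(t)z)\,dt$, gives every rate $\gamma<\gamma_*$.
\item Spatial decay and banded approximation of solutions of Lyapunov equations are studied for discrete systems in \cite{HV,MS}. We are not aware of an earlier threshold such as the one in \eqref{main}.
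\item The influence of the arithmetic of $\xi$ is well known for point dampers \cite{BRT,JTZ,AHT}, and $\alpha_1$ is, up to normalization, the small-damping criterion of \cite{HH}. The estimate of $\gamma_*$ is in the spirit of these works. It serves here as a benchmark for $\Gamma$.
\end{enumerate}

\section{The Cauchy problem and the true decay rate}\label{sec:prelim}
We use the following classical facts. The operator $A(f,g):=(g,f_{xx}-ag)$, with domain $(H^2\cap H^1_0)\times H^1_0$, generates the group $S(t)$, which is contractive for $t\ge0$. The operator $S(t)$ enlarges supports by at most $|t|$. A dot denotes the derivative along solutions with data in the domain of $A$. All the quadratic forms that we construct are continuous on $H$, so $\dot V\le-\gamma V$ implies \eqref{decay} by density.

Whenever \eqref{narrow} is assumed, $\ell$ is small, and $c,C,C_0,\dots$ are positive constants independent of $\ell$, $m$, $\kappa$, and of the integer $N$ introduced later.

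Extend $f$ and $g$ as odd functions, and $a$ as an even function, on the circle $\R/2\Z$. The state $z=(f,g)$ is encoded by
\[
w:=f_x+g=\sum_{n\in\Z\setminus\{0\}}c_ne^{i\pi nx},\qquad E(z)=\frac12\sum|c_n|^2.
\]
Along a solution,
\begin{equation}\label{transport}
w_t=w_x-F,\qquad F:=ay_t,\qquad 2y_t(t,x)=w(t,x)-w(t,-x).
\end{equation}
Set $a_n:=\int_0^1a(x)\sin^2(n\pi x)\,dx$. The next lemma compares damped and undamped solutions, as in \cite{Haraux}, with constants that involve only the mass of $a$.

\begin{lemma}\label{lem:flow}
If $m\le1/2$, then, for $z\in H$ and $t\ge0$,
\begin{gather}
E(z)-E(S(2)z)\ge\frac12\sum a_n|c_n|^2,\label{obs}\\
E(z)-E(S(1)z)\le16mE(z),\qquad\|S(-t)\|\le3^{t+1}.\label{back}
\end{gather}
\end{lemma}
\begin{proof}
By density we may take $z$ in the domain of $A$. Let $I$ be $[0,\tau]$ or $[-\tau,0]$, with $\tau\in\{1,2\}$. Set $\|u\|_a^2:=\int_I\int_0^1au^2\,dx\,dt$ and $Y(x):=\|y_t(\cdot,x)\|_{L^2(I)}$. Let $y^0$ be the undamped solution with data $z$. By \eqref{transport},
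\[
w(t,x)=w(0,x+t)-\int_0^tF(t-r,x+r)\,dr.
\]
Since $aY$ is even and $2$-periodic, Minkowski's inequality gives
\[
\|(y_t-y^0_t)(\cdot,x)\|_{L^2(I)}\le\frac12\int_{-\tau}^{\tau}(aY)(x+r)\,dr=\tau\int_0^1aY\,dr\le\tau\sqrt m\,\|y_t\|_a.
\]
Hence $\|y_t-y_t^0\|_a\le\tau m\|y_t\|_a$. Moreover $y^0_t=i\sum c_ne^{i\pi nt}\sin(n\pi x)$. For $I=[0,2]$ we obtain $2\sum a_n|c_n|^2=\|y^0_t\|_a^2\le4\|y_t\|_a^2$, which is \eqref{obs}. For $\tau=1$ we obtain
\[
|E(S(\pm1)z)-E(z)|=\|y_t\|_a^2\le4\|y_t^0\|_a^2\le16mE(z).
\]
In particular $\|S(-1)\|\le3$, and \eqref{back} follows.
\end{proof}

\begin{lemma}\label{lem:rate}
For the damping \eqref{narrow} one has $\rho\le2\ell$, $\gamma_*\le Cm\rho$, and, with absolute constants,
\begin{equation}\label{an}
a_n\asymp m\min\{1,\ \dist(n\xi,\Z)^2+n^2\ell^2\},\qquad n\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Dirichlet's approximation theorem provides $1\le n\le\ell^{-1/2}$ with $\dist(n\xi,\Z)\le\sqrt\ell$. Hence $\rho\le2\ell$. With $\theta_n:=\sin(2\pi n\ell)/(2\pi n\ell)$, we have
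\[
a_n=\frac m2\left(1-\theta_n\cos(2\pi n\xi)\right)=\frac m2\left(1-\theta_n+2\theta_n\sin^2(\pi n\xi)\right).
\]
If $n\ell\ge1/4$, then $|\theta_n|\le2/\pi$. Otherwise $\theta_n\ge2/\pi$ and $1-\theta_n\asymp n^2\ell^2$. This proves \eqref{an}.

Let $n$ realize the minimum defining $\rho$, and let $s=i\pi n+\zeta$ with $|\zeta|\le1$. The solution of $U''=(s^2+sa)U$, $U(0)=0$, $U'(0)=s$, is holomorphic in $s$ and satisfies
\[
U(x)=\sinh(sx)+\int_0^x\sinh(s(x-r))a(r)U(r)\,dr.
\]
On the support of $a$, both $|\sinh(sx)|$ and $|\sinh(s(1-x))|$ are at most $C(\sqrt\rho+|\zeta|)$. Since $m\cosh1<4/5$, a bound of the same form holds there for $|U|$. Therefore
\[
|U(1)-\sinh s|\le C_0m(\rho+|\zeta|^2).
\]
On the circle $|\zeta|=5C_0m\rho$, for small $\ell$, the right-hand side is less than $|\zeta|/2\le|\sinh s|$. By Rouch\'e's theorem, $U(1)=0$ for some $\zeta$ inside this circle. The real and imaginary parts of $e^{st}U(x)$ then solve \eqref{wave}, whence $\gamma_*\le10C_0m\rho$.
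\end{proof}

\section{Construction of a strict Lyapunov function of long range}\label{sec:long}
For $x\in\Omega_\delta$ and $s\in[0,2]$, define
\[
v(x,s):=w(s+x)-w(s-x),\qquad\mu(x,s):=\frac{a(s+x)+a(s-x)}{4m},
\]
\[
q(x,s):=s-\frac32+\int_0^s\mu(x,r)\,dr.
\]
The weight $q(x,\cdot)$ increases from $-3/2$ to $3/2$. Our Lyapunov function is
\begin{equation}\label{Vlong}
V:=\frac32E+\frac{\mathcal N}{24(1+m^2)},\qquad\mathcal N(z):=\int_{\Omega_\delta}a(x)\int_0^2q(x,s)v(x,s)^2\,ds\,dx.
\end{equation}
The points $s+x$ and $s-x$ are at distance $2\min\{x,1-x\}\le\delta$ on $\R/2\Z$. Folding this circle onto $[0,1]$ does not increase distances, so $V$ has range $\delta$.

By Parseval's identity, $\int_0^2v^2\,ds=8\sum|c_n|^2\sin^2(n\pi x)$. Hence
\begin{equation}\label{parseval}
16\alpha_\delta E\le\int_{\Omega_\delta}a(x)\int_0^2v^2\,ds\,dx\le16mE.
\end{equation}
It follows that $|\mathcal N|\le24mE$ and $E\le V\le2E$. The integrals defining $\alpha_\delta$ are positive and tend to $\frac12\int_{\Omega_\delta}a\,dx$, so $\alpha_\delta>0$.

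By \eqref{transport}, $v_t=v_s-\widetilde F$ with $\widetilde F:=F(s+x)-F(s-x)$, and $v(x,0)=v(x,2)=2y_t(x)$. Thus
\[
\frac{d}{dt}\int_0^2qv^2\,ds=12y_t(x)^2-\int_0^2(1+\mu)v^2\,ds-2\int_0^2qv\widetilde F\,ds.
\]
Put $e:=(ay_t^2)(s+x)+(ay_t^2)(s-x)$, so that $\int_0^2e\,ds=4D$. The Cauchy--Schwarz inequality gives $\widetilde F^2\le4m\mu e$, and therefore $2|qv\widetilde F|\le\mu v^2+9me$. Integrating against $a$ on $\Omega_\delta$ and using \eqref{parseval}, we find
\[
\dot{\mathcal N}\le-16\alpha_\delta E+(12+36m^2)D.
\]
Consequently
\[
\dot V\le-\frac{2\alpha_\delta}{3(1+m^2)}E\le-\frac{\alpha_\delta}{3(1+m^2)}V,
\]
which proves Theorem~\ref{th:general}(i).

Now assume \eqref{narrow} and $\delta\ge2\xi$. Then $\Omega_\delta$ contains $(\xi-\ell,\xi)$. Apply \eqref{an} to this half of the damper, noting that $\dist(n\xi,\Z)\le\dist(n(\xi-\ell/2),\Z)+n\ell/2$. We get $\alpha_\delta\ge cm\rho$. Together with Lemma~\ref{lem:rate}, this yields
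\[
cm\rho\le\Gamma(\delta,\kappa)\le\gamma_*\le Cm\rho\qquad(\kappa\ge2).
\]
The estimate of $\gamma_*$ and the first line of \eqref{main} are proved.

\begin{remark}
Monotone weights along characteristics are a standard tool \cite{BC16}, and the odd periodic extension is used for damped waves in \cite{CN}. In \eqref{Vlong} the weight is applied to the difference of two translates of $w$, because the trace of this difference at $s=0$ is the damped quantity.
\end{remark}

\section{Construction of strict Lyapunov functions of short range}\label{sec:short}
\subsection{Local terms}
Assume \eqref{amin}. Let $p(x):=\ell^{-1}p_0((x-\xi)/\ell)$, where $p_0\in C_c^\infty(-1,1)$ is a fixed nonnegative function with integral $1/2$. Let now $q(x):=x-2\int_0^xp$, so that $q(0)=q(1)=0$ and $|q|\le1$. As in \cite[Section 3.1]{Coron}, we use the classical multiplier
\[
M(f,g):=\int_0^1(pfg+qgf_x)\,dx.
\]
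Integrations by parts give
\[
\dot M=-E+2\int_0^1py_t^2\,dx+\frac12\int_0^1p''y^2\,dx-\int_0^1ay_t(qy_x+py)\,dx.
\]
We have $|\int aqy_ty_x|\le\frac12E+\|a\|_{L^\infty}D$ and $|\int apyy_t|\le\|p\|_{L^\infty}(D+\int ay^2)$. Hence
\begin{equation}\label{M}
|M|\le K_0E,\qquad\dot M\le-\frac12E+K_1D+K_2\int_0^1ay^2\,dx,
\end{equation}
where, with an absolute constant $C$,
\begin{equation}\label{K}
K_0=\frac C\ell,\qquad K_1=\|a\|_{L^\infty}+\frac C\ell+\frac{C}{\ell a_{\min}},\qquad K_2=\frac C\ell+\frac{C}{\ell^3a_{\min}}.
\end{equation}

\subsection{The nonlocal functional $V_h$}\label{sec:Vh}
To handle the last term of \eqref{M} for strong solutions, Coron applies $M$ to the time derivative of the solution \cite[Section 4]{Coron}. We apply it to a time difference, which stays in $H$. Let $h\in(0,1]$, and choose $\lambda>0$ with
\begin{equation}\label{lambda}
\lambda(K_0+K_1+h^2K_2)\le\frac1{16}.
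\end{equation}
For $0<\tau\le h$, set
\[
V_\tau(z):=\frac54E(z)+\frac14E(S(\tau)z)+\frac1{4\tau}\int_0^\tau E(S(t)z)\,dt+\lambda M(S(\tau)z-z).
\]
By finite speed of propagation, $V_\tau$ has range $2\tau$. Its last term is at most $4\lambda K_0E\le E/4$ in absolute value, so $E\le V_\tau\le2E$.

The solution $u(t):=y(t+\tau)-y(t)=\int_0^\tau y_t(t+r)\,dr$ satisfies, at $t=0$,
\[
\int_0^1au_t^2\,dx\le2D(z)+2D(S(\tau)z),\qquad\int_0^1au^2\,dx\le\tau\int_0^\tau D(S(r)z)\,dr.
\]
Apply \eqref{M} to $u$. By \eqref{lambda}, the positive terms are absorbed by the derivatives of the first three terms of $V_\tau$, and
\begin{equation}\label{dotVh}
\dot V_\tau\le-\frac\lambda2\|S(\tau)z-z\|^2.
\end{equation}
We average over $\tau$:
\begin{equation}\label{Vbar}
\overline V_h(z):=\frac2h\int_{h/2}^hV_\tau(z)\,d\tau.
\end{equation}
This form has range $2h$, and
\begin{equation}\label{dotVbar}
E\le\overline V_h\le2E,\qquad\dot{\overline V}_h\le-\frac\lambda2G_h,\qquad G_h(z):=\frac2h\int_{h/2}^h\|S(\tau)z-z\|^2\,d\tau.
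\end{equation}

It remains to see that $G_h$ is coercive. We have $A^{-1}(f,g)=(u,f)$, where $u\in H^1_0$ and $u_{xx}=af+g$. Since $\|u_x\|_{L^\infty}\le m\|f\|_{L^\infty}+\|g\|_{L^1}$, we get $\|A^{-1}\|\le C(1+m)$. If $\phi\in C_c^1(h/2,h)$ has integral $1$, an integration by parts gives
\[
z=\int\phi(\tau)(z-S(\tau)z)\,d\tau+A^{-1}\int\phi'(\tau)(z-S(\tau)z)\,d\tau.
\]
Hence $E\le C_h(1+m)^2G_h$, where $C_h$ depends only on $h$. Taking $h=\delta/2$ proves Theorem~\ref{th:general}(ii).

For the damping \eqref{narrow}, we see from \eqref{K} that \eqref{lambda} holds with
\begin{equation}\label{lambdanarrow}
\lambda=\varepsilon_0\,m\ell^2/h^2\qquad\text{provided that }h^2\ge\ell,
\end{equation}
where $\varepsilon_0>0$ is a small absolute constant. In particular,
\begin{equation}\label{basic}
\Gamma(\delta,2)\ge cm\ell^2.
\end{equation}

\subsection{A larger rate from a larger condition number}\label{sec:trade}
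We prove that $\Gamma(\delta,\kappa)\ge cm\min\{\rho,\ell^2\log^2\kappa\}$ under the assumptions of Theorem~\ref{th:main}. If $\xi$ is rational, then $\rho\le C\ell^2$ and \eqref{basic} suffices. So let $\xi$ be irrational.

For an integer $N\ge1$, put
\[
h:=\frac{\delta}{2N+2},\qquad T:=S(h),\qquad\Delta:=T-\mathrm{Id},
\]
and assume that
\begin{equation}\label{Nmax}
\ell^2/h^2\le\rho/2.
\end{equation}
Then $h^2\ge\ell$ by Lemma~\ref{lem:rate}, and we define $\lambda$ by \eqref{lambdanarrow}. By \eqref{an}, decreasing $\varepsilon_0$ if necessary, $\lambda\le\inf_{n\ge1}a_n$.

The idea is to extrapolate the solution from the time interval $[0,\delta/2]$ to $[0,2]$ by Newton's formula. The error is of the size of $\Delta^Nz$, and it will be absorbed by $V_h(\Delta^Nz)$. We need two lemmas.

\begin{lemma}\label{lem:low}
There is a number $b\ge\max\{\lambda,me^{-CN}\}$ such that
\[
\|z\|^2\le\frac2b\left(E(z)-E(S(2)z)\right)+4G_h(z),\qquad z\in H.
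\]
\end{lemma}
\begin{proof}
Let $z'=(f,g):=\frac2h\int_{h/2}^hS(\tau)z\,d\tau$. Then $\|z-z'\|^2\le G_h(z)$ and $\|Az'\|\le4\|z\|/h$. Since
\[
\|f_{xx}+g_x\|_{L^1(\R/2\Z)}\le C\left(\|f_{xx}-ag\|_{L^2}+m\|g\|_{L^\infty}+\|g_x\|_{L^2}\right)\le C\|Az'\|,
\]
the Fourier coefficients associated with $z'$ satisfy $|c'_n|\le C\|z\|/(h|n|)$. We can thus fix an integer $n_1\le CN^2$, independent of $z$, with $\frac12\sum_{|n|>n_1}|c'_n|^2\le\frac14\|z\|^2$. It follows that
\[
\frac12\sum_{|n|>n_1}|c_n|^2\le2G_h(z)+\frac12\|z\|^2.
\]
Let $b:=\min_{1\le n\le n_1}a_n\ge\lambda$. By \eqref{obs}, $\frac12\sum_{|n|\le n_1}|c_n|^2\le b^{-1}(E(z)-E(S(2)z))$. Adding the two estimates gives the inequality. Finally, $\xi$ is irrational and not a Liouville number, so \eqref{an} gives $b\ge cmn_1^{-2\nu}\ge me^{-CN}$.
\end{proof}

\begin{lemma}\label{lem:interp}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that
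\[
\|\Delta^Nz\|^2\le C_\varepsilon\left(\|\Delta^{N+1}z\|^2+\varepsilon^N\|z\|^2\right),\qquad z\in H.
\]
\end{lemma}
\begin{proof}
Von Neumann's inequality \cite{vN} states that a polynomial of a Hilbert space contraction has norm at most the maximum modulus of the polynomial on the unit circle. For a trigonometric polynomial $u(\theta)=\sum_{|j|\le J}u_je^{ij\theta}$, the operator $u[T]:=\sum u_jT^j$ on the complexification of $H$ therefore satisfies, by \eqref{back},
\begin{equation}\label{vN}
\|u[T]\|\le\|T^{-J}\|\,\|u\|_{L^\infty}\le3^{Jh+1}\|u\|_{L^\infty}.
\end{equation}
Put $\eta:=\sqrt\varepsilon/2$. Let $\Phi$ be the probability density on $\R/2\pi\Z$ proportional to $\cos^{2J}(\theta/2)$. As $\int_{-\pi}^\pi\cos^{2J}(\theta/2)\,d\theta\ge4/(2J+1)$, we have
\[
\int_{\eta/2\le|\theta|\le\pi}\Phi\,d\theta\le\frac\pi2(2J+1)\cos^{2J}(\eta/4)\le\eta^N
\]
if $J=J_0N$ and the integer $J_0$ is large enough in terms of $\eta$. Note that $Jh\le J_0$.

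Let $r$ be the convolution of $\Phi$ with $(1-|\theta|/\eta)_+$. It is a trigonometric polynomial of degree at most $J$, with values in $[0,1]$ and Lipschitz constant at most $1/\eta$. Moreover $r(0)\ge1/4$, and $r(\theta)\le\eta^N$ for $2\eta\le|\theta|\le\pi$. Thus, for all $\theta$,
\[
|e^{i\theta}-1|^Nr(\theta)\le(2\eta)^N=\varepsilon^{N/2}.
\]
The trigonometric polynomial $u:=(r(0)-r)/(e^{i\theta}-1)$ is bounded by $\pi/(2\eta)$, and
\[
r(0)\Delta^Nz=u[T]\Delta^{N+1}z+r[T]\Delta^Nz.
\]
We conclude by applying \eqref{vN} to $u$ and to $(e^{i\theta}-1)^Nr$. The latter has degree at most $J+N$, and $(J+N)h\le J_0+1$.
\end{proof}

Let $n_0:=\lceil2/h\rceil\le CN$, and define
\[
\Pi_n:=\sum_{j=0}^{N-1}\binom nj\Delta^j,\qquad V_{\mathrm e}(z):=\sum_{n=0}^{n_0-1}\int_0^hE(S(t)\Pi_nz)\,dt.
\]
Since $T^n=(\mathrm{Id}+\Delta)^n$ and $\|\Delta\|\le2$, we have $\|(T^n-\Pi_n)z\|\le3^n\|\Delta^Nz\|$. Hence
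\[
0\le V_{\mathrm e}(z)\le6\|z\|^2+e^{CN}\|\Delta^Nz\|^2.
\]
The quadratic form $B(z):=E(z)-E(Tz)$ satisfies $0\le B\le16mE$ by \eqref{back}. Thus
\[
B(\Pi_nz)\ge\tfrac12B(T^nz)-16m\,9^n\|\Delta^Nz\|^2.
\]
The sum of the $B(T^nz)$ telescopes, and $n_0h\ge2$. Therefore
\[
\dot V_{\mathrm e}=-\sum_{n=0}^{n_0-1}B(\Pi_nz)\le-\frac12\left(E(z)-E(S(2)z)\right)+me^{CN}\|\Delta^Nz\|^2.
\]
Set $\widetilde V:=\overline V_h+(\lambda/b)V_{\mathrm e}$. By \eqref{dotVbar} and Lemma~\ref{lem:low}, there is $C_1$ such that, with $K:=e^{C_1N}$,
\[
E\le\widetilde V\le8\|z\|^2+K\|\Delta^Nz\|^2,\qquad\dot{\widetilde V}\le-\frac\lambda8\|z\|^2+\lambda K\|\Delta^Nz\|^2.
\]
We take $\varepsilon:=e^{-C_1}/2$ in Lemma~\ref{lem:interp} and define
\begin{equation}\label{Vfinal}
V(z):=\widetilde V(z)+4C_\varepsilon K\,V_h(\Delta^Nz).
\end{equation}
This form is built from the local forms $E$ and $M$ and from the operators $S(t)$ with $0\le t\le(N+1)h=\delta/2$. Hence it has range $\delta$. It satisfies
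\[
E\le V\le C\left(\|z\|^2+K\|\Delta^Nz\|^2\right)\le e^{C_2N}E.
\]
By \eqref{dotVh} and Lemma~\ref{lem:interp},
\[
\dot V\le-\lambda\left(\frac18-2^{1-N}C_\varepsilon\right)\|z\|^2-\lambda K\|\Delta^Nz\|^2.
\]
So there is $N_0$, depending only on $\xi$ and $\delta$, such that $\dot V\le-cm\ell^2N^2V$ whenever $N\ge N_0$ and \eqref{Nmax} holds.

Given $\kappa\ge2$, let $N$ be the largest integer such that $C_2N\le\log\kappa$ and $2N+2\le\delta\sqrt{\rho/2}/\ell$. If $N\ge N_0$, the function \eqref{Vfinal} has the required rate. If $N<N_0$, then $\min\{\rho,\ell^2\log^2\kappa\}\le C\ell^2$, and \eqref{basic} gives the result.

\section{A lower bound for the condition number}\label{sec:lower}
In view of Lemma~\ref{lem:rate} and Section~\ref{sec:trade}, the case $k=0$ of the next theorem completes the proof of Theorem~\ref{th:main}. No arithmetic assumption is made in this section.

\begin{theorem}\label{th:obstruction}
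Let $\xi\in(0,1/2]$, $0<\delta<2\xi$, and let $k\ge0$ be an integer. There are $C,\ell_0>0$, depending only on $\xi$, $\delta$, and $k$, with the following property. Let $a$ be given by \eqref{narrow} with $\ell\le\ell_0$. Let $V$ be a strict Lyapunov function with rate $\gamma$ and condition number $\kappa\ge2$. Assume that
\begin{equation}\label{additive}
V(A^kz+A^kz')=V(A^kz)+V(A^kz')
\end{equation}
for all $z,z'$ in the domain of $A^k$ whose supports are at distance greater than $\delta$. Then
\[
\gamma\le Cm\ell^2\log^2\kappa.
\]
\end{theorem}

The mechanism is as follows. Two pulses of opposite signs that reach the damper at the same time are hardly damped. In a true solution they come back at different times, unless $\xi=1/2$. But when $\delta<2\xi$, they get far enough apart for $V$ to split into the sum of their contributions. Each pulse can then be run on its own clock, and the two can be made to meet again.

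\subsection{A cycle of two pulses}
Set $\sigma:=(2\xi-\delta)/5$ and $d:=(2\xi+\delta)/4$, so that
\begin{equation}\label{geometry}
\delta/2<d-\sigma<d+\sigma<\xi.
\end{equation}
We assume that $\ell<\min\{\sigma/4,\delta/2\}$. Write $X_\pm:=\pm(x-\xi)$. For a smooth $\varphi$ supported in $[-\sigma,\sigma]$, let
\begin{align*}
\zin_\pm(\varphi)&:=\text{the Cauchy data of }\pm\varphi(t+X_\pm)\text{ at }t=-d,\\
\zout_\pm(\varphi)&:=\text{the Cauchy data of }\mp\varphi(t-X_\pm)\text{ at }t=d.
\end{align*}
These states have norm $\|\varphi'\|_{L^2}$ and are supported in $\{d-\sigma\le X_\pm\le d+\sigma\}$, away from the damper. Applying $A$ to them replaces $\varphi$ by $\varphi'$. By \eqref{geometry}, the supports of a $+$ state and of a $-$ state are at distance greater than $\delta$.

Let $L_+:=1-\xi$ and $L_-:=\xi$. For $d\le t\le2L_\pm-d$, consider
\[
\pm\left[\varphi(t+X_\pm-2L_\pm)-\varphi(t-X_\pm)\right].
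\]
This function vanishes at $X_\pm=L_\pm$ and for $X_\pm<d-\sigma$, so it solves \eqref{wave}. It joins $\zout_\pm(\varphi)$ to $\zin_\pm(\varphi)$. Hence
\begin{equation}\label{return}
V(\zin_\pm(\varphi))\le V(\zout_\pm(\varphi)).
\end{equation}

We now describe the passage through the damper. Let $\beta:=m/(4\ell)$. Given a Schwartz function $\psi$, solve, for $0\le X\le\ell$ and $t\in\R$,
\begin{equation}\label{sideways}
\begin{aligned}
\partial_X\fin(X,t)&=\beta\left(\fin(X,t)-\fout(X,t-2X)\right),&\fin(0,\cdot)&=\psi,\\
\partial_X\fout(X,t)&=\beta\left(\fin(X,t+2X)-\fout(X,t)\right),&\fout(0,\cdot)&=\psi.
\end{aligned}
\end{equation}
This is done by Picard iteration in every $H^r(\R)$. Define
\[
Q\psi:=\fin(\ell,\cdot),\qquad P\psi:=\fout(\ell,\cdot),
\]
and extend $\fin$ and $\fout$ by these values to $X\ge\ell$. The operators $P$ and $Q$ commute with translations and derivatives. Let
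\[
u(t,X):=\fin(X,t+X)-\fout(X,t-X).
\]
By \eqref{sideways}, $u_X=\fin_t(X,t+X)+\fout_t(X,t-X)$, and then $u_{XX}=u_{tt}+2\beta\mathbf 1_{X<\ell}\,u_t$. Also $u(t,0)=0$.

Suppose that $\psi$ is supported in $I:=[-\sigma/2,\sigma/2]$. For $X\le\ell$, the Picard iterates of $\fin(X,\cdot)$ and $\fout(X,\cdot)$ are supported in $I+[0,2X]$ and $I+[-2X,0]$ respectively. So all the profiles are supported in $[-\sigma,\sigma]$. The function $\operatorname{sgn}(x-\xi)\,u(t,|x-\xi|)$ then solves \eqref{wave} for $|t|\le d$, and we obtain
\begin{equation}\label{crossing}
S(2d)\left(\zin_+(Q\psi)+\zin_-(Q\psi)\right)=\zout_+(P\psi)+\zout_-(P\psi).
\end{equation}

Define
\[
W(\varphi):=V(\zin_+(\varphi^{(k)}))+V(\zin_-(\varphi^{(k)})),\qquad[\varphi]:=\|\varphi^{(k+1)}\|_{L^2(\R)}.
\]
By \eqref{cond},
\begin{equation}\label{W}
2[\varphi]^2\le W(\varphi)\le2\kappa[\varphi]^2,\qquad|W(\varphi)-W(\tilde\varphi)|\le2\kappa([\varphi]+[\tilde\varphi])[\varphi-\tilde\varphi].
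\end{equation}
Use in turn \eqref{return}, \eqref{additive}, the identity \eqref{crossing} for $\psi^{(k)}$ together with \eqref{decay}, and \eqref{additive} again. The result is
\begin{equation}\label{cycle}
W(P\psi)\le e^{-2d\gamma}W(Q\psi)\quad\text{for every smooth $\psi$ supported in }[-\sigma/2,\sigma/2].
\end{equation}

\subsection{The symbols of $P$ and $Q$}
Under the transform $\widehat\psi(s):=\int_\R e^{-st}\psi(t)\,dt$, the operators $P$ and $Q$ are multiplications by the entire functions $P(s):=P(\ell,s)$ and $Q(s):=Q(\ell,s)$, where
\[
Q_X=\beta(Q-e^{-2sX}P),\qquad P_X=\beta(e^{2sX}Q-P),\qquad P(0,s)=Q(0,s)=1.
\]
Let $|\operatorname{Re}s|\le1/(4\ell)$, so that $|e^{\pm2sX}|\le2$. Gronwall's lemma gives $|P|,|Q|\le e^{3\beta X}\le3/2$ and $|Q-1|\le e^{3m/4}-1\le1/2$. The function $U:=Qe^{sX}-Pe^{-sX}$ vanishes at $X=0$, and
\[
U_X=s(Qe^{sX}+Pe^{-sX}),\qquad(P-Q)_X=2\beta U\sinh(sX).
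\]
Both $|U|$ and $|\sinh(sX)|$ are at most $C|s|\ell$. Put $\vartheta:=m\ell^2$. We conclude that $R:=P/Q$ is holomorphic in the strip $|\operatorname{Re}s|\le1/(4\ell)$, and that in this strip
\begin{equation}\label{symbols}
|P|,|Q|\le\tfrac32,\qquad|Q|\ge\tfrac12,\qquad|P-Q|+|R-1|\le C_3\vartheta|s|^2.
\end{equation}

\subsection{Iteration of the cycle}
By \eqref{symbols}, a cycle changes the profile no more than the heat flow does in a time of order $\vartheta$. We start from a narrow Gaussian and iterate \eqref{cycle} as long as its tails are negligible compared with $1/\kappa$.

Let $\Lambda:=C_4\log\kappa\ge1$, where $C_4$ is a large constant chosen at the end. If $\sigma\Lambda>1/\ell$, then $\ell^2\log^2\kappa\ge c$, and the theorem follows from $\gamma\le\gamma_*\le Cm\rho$. So assume that $\sigma\Lambda\le1/\ell$. Then $\vartheta\Lambda\le\ell/\sigma$, and for small $\ell$
\[
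N:=\left\lfloor\frac1{2C_3\vartheta\Lambda}\right\rfloor\ge\frac1{4C_3\vartheta\Lambda}.
\]
For $0\le j\le N$, define real Schwartz functions $f_j$ by
\[
\widehat f_j(s):=R(s)^je^{s^2/\Lambda}.
\]
They satisfy $Qf_{j+1}=Pf_j$ for $j<N$. In the strip, \eqref{symbols} gives $|R(s)|^j\le e^{|s|^2/(2\Lambda)}$, and hence
\begin{equation}\label{gauss}
|\widehat f_j(\eta+i\tau)|\le\exp\left(\frac{3\eta^2-\tau^2}{2\Lambda}\right).
\end{equation}

For $|t|\ge\sigma/4$, we invert the transform along the line $\operatorname{Re}s=\eta:=-\operatorname{sgn}(t)\sigma\Lambda/12$, which lies in the strip. On this line $\eta t+3\eta^2/(2\Lambda)\le-\sigma\Lambda|t|/24$. Using also $\widehat f_{j+1}-\widehat f_j=(R-1)\widehat f_j$, we find, for $0\le r\le k+3$ and $|t|\ge\sigma/4$,
\[
|f_j^{(r)}(t)|\le C\Lambda^{r+1}e^{-\sigma\Lambda|t|/24},\qquad|(f_{j+1}-f_j)^{(r)}(t)|\le C\vartheta\Lambda^{r+3}e^{-\sigma\Lambda|t|/24}.
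\]
Fix a smooth $\chi$ supported in $[-\sigma/2,\sigma/2]$ and equal to $1$ on $[-\sigma/4,\sigma/4]$. Set $\psi_j:=\chi f_j$ and $e_j:=f_j-\psi_j$. Then
\begin{equation}\label{tails}
\|e_j\|_{H^{k+3}}\le Ce^{-c\Lambda},\qquad[e_{j+1}-e_j]\le C\vartheta e^{-c\Lambda}.
\end{equation}
Here and until the choice of $C_4$, the constants do not depend on $\Lambda$. Since
\[
Q\psi_{j+1}-P\psi_j=(P-Q)e_j-Q(e_{j+1}-e_j),
\]
Plancherel's theorem, \eqref{symbols}, \eqref{gauss}, and \eqref{tails} give
\[
[Q\psi_{j+1}-P\psi_j]\le C\vartheta e^{-c\Lambda},\qquad[P\psi_j]+[Q\psi_j]\le C\Lambda^{k+1}.
\]
By \eqref{W} and \eqref{cycle}, after decreasing $c$,
\[
W(Q\psi_{j+1})\le e^{-2d\gamma}W(Q\psi_j)+C\kappa\vartheta e^{-c\Lambda}.
\]
We iterate this inequality and use $N\vartheta\le C$:
\begin{equation}\label{iterated}
2[Q\psi_N]^2\le W(Q\psi_N)\le C\kappa\Lambda^{2k+2}e^{-2d\gamma N}+C\kappa e^{-c\Lambda}.
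\end{equation}

On the other hand, for $|\tau|\le1$ we have $|R(i\tau)|^N\ge1-NC_3\vartheta\ge1/2$, so that $|Q(i\tau)\widehat f_N(i\tau)|\ge1/(4e)$. Therefore $[Q\psi_N]\ge c_*-Ce^{-c\Lambda}$, where $c_*>0$ depends only on $k$.

We now choose $C_4$ so large that, for every $\kappa\ge2$, one has $[Q\psi_N]\ge c_*/2$ and the last term of \eqref{iterated} is at most $c_*^2/4$. Then $e^{2d\gamma N}\le C\kappa\Lambda^{2k+2}$, and so $\gamma N\le C\log\kappa$. Finally
\[
\gamma\le C\vartheta\Lambda\log\kappa\le Cm\ell^2\log^2\kappa.
\]
This proves Theorem~\ref{th:obstruction}, and with it Theorem~\ref{th:main}. \qed

\begin{remark}\label{rem:Coron}
The nonlocal term of \cite{Coron} is $E_0(z)=E(A^{-1}z)$. His function $E+\varepsilon_1M+C_0E_0$ therefore satisfies \eqref{additive} with $k=1$, for every $\delta>0$ and every choice of the multipliers and coefficients. After the normalization $V\ge E$, Theorem~\ref{th:obstruction} applies to it. It also applies to any strict Lyapunov function that is local in $z,A^{-1}z,\dots,A^{-k}z$, for fixed $k$. For badly approximable $\xi$, such functions cannot certify a fixed fraction of $\gamma_*$ as $\ell\to0$ unless $\kappa\ge\exp(c/\sqrt\ell)$, whereas \eqref{Vlong} with $\delta=2\xi$ certifies a rate of order $\gamma_*$ with $\kappa=2$.
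\end{remark}

\section{Conclusion and perspectives}\label{sec:conclusion}
Under assumption \eqref{amin}, exponential stability can be proved with a Lyapunov function of arbitrarily short range. For the narrow dampers of Theorem~\ref{th:main}, a fixed range costs only a constant factor in the rate if it is at least twice the distance from the center of the damper to the nearest endpoint. Below this threshold the best rate is of order $\min\{\gamma_*,m\ell^2\log^2\kappa\}$, and nonquadratic functions do no better than quadratic ones.

We leave the following questions open.
\begin{enumerate}
\item Uniformity in the range: our constants depend on $\delta$. It would be interesting to describe $\Gamma(\delta,\kappa)$ when $\delta$ or $2\xi-\delta$ tends to $0$ with $\ell$.
\item Heavier dampers: the bound $m\le1/2$ was used in Section~\ref{sec:prelim} and to keep $Q$ away from $0$. We do not know whether \eqref{main} holds for every fixed mass.
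\item Several dampers and networks of strings: pulses can then be resynchronized in many ways, and the critical range remains to be determined.
\end{enumerate}

\end{document}
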